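# Estimation of a density using a simulation model of unknown accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** A real system is observed $n$ times, and a simulation model is evaluated at the same inputs and at $N\ge n$ further random inputs. We determine, up to universal constants, which convex hypotheses on the output density can be told apart from such data, in the worst case over all models of a given accuracy. The criterion is the sum of a Hellinger-type distance and an unbalanced transport cost. It is attained by a test which does not know the accuracy and which stays valid for arbitrarily bad models. We deduce confidence intervals of optimal order for every affine functional on every convex class of densities. For real outputs we extend the combinatorial method of density estimation, keeping the factor three and obtaining a remainder which can be far below $n^{-1/2}$. For Hölder densities supported in $[0,1]$ this gives an estimate which adapts to smoothness and accuracy up to an additive term $(\log n)/n$. For known smoothness we also obtain an $L_1$ error bound of optimal order which is valid for every model.

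**MSC2020 subject classifications:** Primary 62G07; secondary 62G10, 62G15.

**Keywords and phrases:** Combinatorial method, confidence sets, imperfect models, $L_1$ error, optimal transport, surrogate models.

**Contents:** 1 Introduction. 2 A new method for combining real and simulated data. 3 Main results. 4 Proofs. References.

## 1. Introduction

Experiments with a technical system are expensive, so its output distribution is usually studied with the help of a computer model. The model is wrong by an amount that nobody knows in advance. This raises two questions. How much do runs of the model add to a few real experiments? And can this gain be realized, with valid error bounds, without trusting the model?

Kennedy and O'Hagan (2001) describe the error of the model by a Gaussian process. Kohler and Krzyżak (2021) avoid this assumption. They improve a surrogate model by smoothing its residuals on real data, and then apply a kernel estimate to its outputs. If the improved surrogate has root mean squared error $\varepsilon$ and the density has smoothness $r\le1$, their $L_1$ rate is $\varepsilon^{r/(r+1)}$. The bandwidth which achieves this depends on $\varepsilon$ and $r$. As protection against a bad model they suggest the combinatorial method of Devroye and Lugosi (2001). That method has a remainder of order at least $n^{-1/2}$, so its guarantee does not preserve the faster rates which a good model makes possible. Confidence bands based on an imperfect model, with an upper bound on their area, are given in Kohler and Krzyżak (2019).

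A model can also serve as a control variate. This idea underlies estimation with known marginals (Bickel, Ritov and Wellner (1991)) and prediction-powered inference (Angelopoulos et al. (2023)). It has been applied to distribution functions and densities by Giles, Nagapetyan and Ritter (2015), Cannings and Fan (2022) and Han et al. (2023). These papers treat particular targets. To our knowledge, no finite sample description of what such data can and cannot reveal about the output distribution has been given.

Our setting is the following. Let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed inputs and outputs of the real system. The output takes values in a complete separable metric space $(\mathcal Y,\rho)$ and has a density $g$ with respect to a $\sigma$-finite measure. Let $m$ be a measurable model with values in $\mathcal Y$, and put $Z=m(X)$ and $Z_i=m(X_i)$. Here $m$ may be the simulation model itself, or any surrogate fitted to independent data. We observe

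$$(Z_1,Y_1),\dots,(Z_n,Y_n),\qquad Z_{n+1},\dots,Z_{n+N}.\tag{1.1}$$

The value $N=\infty$ means that the law of $Z$ is known.

Without a model, two convex sets of densities can be separated if and only if their squared Hellinger distance $H^2$ is at least of order $1/n$ (Le Cam (1986)). Our main result is the counterpart of this theorem for the data (1.1). For $N=\infty$, a fixed error probability and the worst model of accuracy $\varepsilon$, the quantity $H^2(g,f)$ has to be replaced by

$$H^2(g,f)+\inf_{U\sim g,\ V\sim f}\mathbf E\min\Big\{1,\frac{\rho(U,V)}{\varepsilon\sqrt n}\Big\}.$$

So the contribution of the model is a transport cost. For finite $N$ the transport becomes unbalanced. No smoothness is assumed, the constants do not depend on $\mathcal Y$, and the test does not need $\varepsilon$. We use this result for confidence intervals and for the selection of a density from a list. For real outputs we then obtain a fully data-dependent density estimate which improves on the rate of Kohler and Krzyżak (2021).

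Several of our tools are borrowed. Optimal procedures for convex problems are derived from two-point bounds in Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Our selection rules build on Yatracos (1985), Lepskii (1990) and Birgé (2006). A truncation level similar to (2.3) is used by Wang et al. (2021). What is new is the closed form of the relevant distance, the construction showing that it cannot be improved, and its attainment for unknown accuracy.

We use the following notation. Integrals without a differential refer to the dominating measure, and $H^2(g,f)=\int(\sqrt g-\sqrt f)^2$. For $r=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$, let $\mathcal G_{r,C}$ be the set of Lebesgue densities on $\mathbb R$ which vanish outside $[0,1]$ and satisfy $|g^{(k)}(y)-g^{(k)}(z)|\le C|y-z|^\beta$. We fix an infinitely differentiable density $g_0$ which vanishes outside $[0,1]$ and equals one on $[1/4,3/4]$, and choose $C_0(r)$ with $g_0\in\mathcal G_{r,C_0(r)/2}$. We also fix a symmetric Schwartz function $K$ with integral one whose moments of positive order vanish. We put $K_h=K(\cdot/h)/h$ and $K_0*s=s$. The constant $c>0$ may change from line to line. Unless stated otherwise it depends only on $r$, $C$ and $K$.

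The method is described in Section 2. The results are stated in Section 3 and proven in Section 4.

## 2. A new method for combining real and simulated data

For $\lambda>0$ let $d_\lambda=\min\{1,\rho/\lambda\}$, and let $d_0(y,z)=\mathbf 1_{\{y\ne z\}}$. Let $\mathcal L_\lambda$ be the set of measurable functions $\varphi:\mathcal Y\to[-1,1]$ with $|\varphi(y)-\varphi(z)|\le d_\lambda(y,z)$. Put $\theta=n/(4N)$ and define, for densities $g$ and $f$,

$$\Delta(g,f)=\int\frac{(g-f)^2}{g+f},\qquad W_\lambda(g,f)=\sup_{\varphi\in\mathcal L_\lambda}\Big\{\int\varphi\,(g-f)-\theta\int\varphi^2(g+f)\Big\},$$

$$D_\lambda(g,f)=\Delta(g,f)+W_\lambda(g,f).\tag{2.1}$$

We have $H^2\le\Delta\le2H^2$. For $\theta=0$, $W_\lambda$ is the optimal transport cost for $d_\lambda$. For $\theta>0$, mass may also be created and destroyed at a quadratic price proportional to $N/n$; see Liero, Mielke and Savaré (2018) for transport problems of this type.

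Let $\mathcal U_\lambda$ be the set of pairs $u=(\psi,\varphi)$ with $\psi:\mathcal Y\to[-2,2]$ measurable and $\varphi\in\mathcal L_\lambda$. Set

$$\ell_u(g)=\int(\psi+\varphi)g,\qquad q_u(g)=\int\Big(\frac{\psi^2}4+\theta\varphi^2\Big)g,$$

$$\Gamma_u(g,f)=\ell_u(g)-\ell_u(f)-q_u(g)-q_u(f).$$

Pointwise maximization gives $\psi=2(g-f)/(g+f)$, and hence

$$D_\lambda(g,f)=\sup_{u\in\mathcal U_\lambda}\Gamma_u(g,f).\tag{2.2}$$

Our procedures have one parameter $x>0$, which fixes the error probability. We write $\delta=x/n$ throughout. The first half of the real data is used to measure the quality of the model:

$$\hat\lambda=\min\Big\{\lambda\in\{0\}\cup\{2^j:j\in\mathbb Z\}\ :\ \sum_{i=1}^{n/2}d_\lambda(Y_i,Z_i)^2\le2x\Big\}.\tag{2.3}$$

The remaining data give two unbiased estimates of $\int\varphi g$:

$$\mu_n(\varphi)=\frac2n\sum_{i=n/2+1}^n\varphi(Y_i),\qquad \hat\mu(\varphi)=\frac2n\sum_{i=n/2+1}^n\big(\varphi(Y_i)-\varphi(Z_i)\big)+\frac1N\sum_{i=1}^N\varphi(Z_{n+i}).$$

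For $N=\infty$ the last average is replaced by $\mathbf E\varphi(Z)$. We use the model only for the smooth part $\varphi$ of a test function $\psi+\varphi$. For $u\in\mathcal U_{\hat\lambda}$ this leads to the set of densities

$$\mathcal C_u=\big\{f:\ |\mu_n(\psi)+\hat\mu(\varphi)-\ell_u(f)|\le q_u(f)+25\delta\big\}.$$

By construction,

$$\Gamma_u(f,f')\le50\delta\qquad\text{for all }f,f'\in\mathcal C_u.\tag{2.4}$$

In Theorems 1 to 3, $u$ is the solution of a maximin problem which depends on the question being asked.

For $\mathcal Y=\mathbb R$ with Lebesgue measure we also use the following explicit rule. It selects one of $M$ integrable functions $f_1,\dots,f_M$ with the help of at most $M$ models, all evaluated at the same inputs. Let $J=\lceil\log_2n\rceil$, $c_K=2\|K\|_1+\|K'\|_1$ and $e_j=10c_K\big(2^j\delta+\sqrt{x/N}\big)$.

> **Algorithm 1.**
> 1. Compute (2.3) for each model and keep a model with the smallest $\hat\lambda$. Put $h_j=2^{-j}\hat\lambda$.
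> 2. For each function $s=\operatorname{sign}(f_i-f_k)$, $i<k$, compute $S_j=\hat\mu(K_{h_j}*s)$ for $j=0,\dots,J$.
> 3. Let $\hat\jmath$ be the smallest $j$ with $|S_j-S_l|\le4e_l$ for all $l=j,\dots,J$. Let $S(s)$ be the point of $[\mu_n(s)-2\sqrt\delta,\ \mu_n(s)+2\sqrt\delta]$ nearest to $S_{\hat\jmath}$.
> 4. Return a candidate $\hat f=f_i$ which minimizes $\max_s|\int sf_i-S(s)|$.

## 3. Main results

We always assume (A1). Condition (A2) is used only where it is mentioned.

**(A1)** The data are as in (1.1), $Y$ has a density $g$, $n$ is even and $n\le N\le\infty$.

**(A2)** For some $\varepsilon>0$ and $\lambda=\varepsilon/\sqrt\delta$ we have $\mathbf E\min\{\rho(Y,Z)^2,\lambda^2\}\le\varepsilon^2$.

A law of $(Z,Y)$ which satisfies (A2) is called *$\varepsilon$-accurate*. This holds in particular if $\mathbf E\rho(Y,Z)^2\le\varepsilon^2$. The truncation only discounts gross errors of probability at most $\delta$.

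In Theorems 1 to 3 and Corollary 1 we let $0<\gamma\le1/10$, $x=\log(6/\gamma)\le n$ and $\lambda=\varepsilon/\sqrt\delta$.

**Theorem 1.** *Let $\mathcal A$ and $\mathcal B$ be nonempty convex sets of densities, and let $D_\lambda(\mathcal A,\mathcal B)$ be the infimum of $D_\lambda$ over $\mathcal A\times\mathcal B$.*

*(a) There is a test, which may reject either hypothesis and does not depend on $\varepsilon$, with the following properties. For every law of $(Z,Y)$, it rejects a hypothesis containing $g$ with probability at most $\gamma$. If the law is $\varepsilon$-accurate, $g\in\mathcal A\cup\mathcal B$ and*
$$D_\lambda(\mathcal A,\mathcal B)>100\,\delta,$$
*then with probability at least $1-\gamma$ it rejects the false hypothesis and only that one.*

*(b) If*
$$D_\lambda(\mathcal A,\mathcal B)<\delta/600,$$
*then there are $\varepsilon$-accurate laws $P$ and $Q$, with output densities in $\mathcal A$ and $\mathcal B$ respectively, such that the two error probabilities of any test between them add up to more than $2\gamma$. Moreover, $\mathbf E_P\rho(Y,Z)^2\le\varepsilon^2$.*

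**Remark 1.** Pointwise maximization shows $0\le W_\lambda\le\Delta/(4\theta)$. Hence $n\Delta\le nD_\lambda\le(n+N)\Delta$, so the data are worth between $n$ and $n+N$ real experiments. For an example let $N=\infty$, and add to the uniform density on $[0,1]$ a sine wave of amplitude $A$ and period $h$. Then $D_\lambda$ is of order $A^2+A\min\{1,h/\lambda\}$. The smallest detectable amplitude is therefore of order $\sqrt\delta\min\{1,\varepsilon/h\}+\delta$. In the worst case the model helps only with features wider than its own error.

**Remark 2.** The obstruction in (b) is not tied to a special simulation model. Let $N=\infty$, let $g$ be the output density under $P$, and let $(X,m)$ be any model with Euclidean input whose output law is within quadratic Wasserstein distance $\varepsilon$ of $g$. Couple $Z$ optimally with $m(X)$, and generate $X$ from $Z$ by the same Markov kernel under $P$ and $Q$. This cannot make testing easier, even if $X$ is observed. Under $P$ the root mean squared error of $m(X)$ is at most $3\varepsilon$.

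Next we consider error bounds for a failure probability, a value of the density, or any other affine functional.

**Theorem 2.** *Let $\mathcal G$ be a nonempty convex set of densities, let $T:\mathcal G\to\mathbb R$ be affine, and put*
$$\omega(\lambda)=\sup\{T(g)-T(f):\ g,f\in\mathcal G,\ D_\lambda(g,f)\le\delta\}.$$

*(a) There is an interval $I$, computed from the data without knowledge of $\varepsilon$, such that $\mathbf P\{T(g)\in I\}\ge1-\gamma$ for every law with $g\in\mathcal G$. If the law is also $\varepsilon$-accurate, then*
$$\mathbf P\{T(g)\in I,\ |I|\le102\,\omega(\lambda)\}\ge1-\gamma.$$

*(b) Let $l<\omega(\lambda)/600$, and let $I$ be any interval with coverage at least $1-\gamma$ for all $\varepsilon$-accurate laws with $g\in\mathcal G$. Then $\mathbf P\{T(g)\in I,\ |I|\le l\}<1-\gamma$ for some law with $g\in\mathcal G$ and $\mathbf E\rho(Y,Z)^2\le\varepsilon^2$.*

**Corollary 1.** *For $\mathcal G=\mathcal G_{r,C}$ with $C\ge C_0(r)$ and $T(g)=g(1/2)$, the optimal length in Theorem 2 is of order*
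$$\min\Big\{\delta^{\frac r{2r+1}},\ (\varepsilon\sqrt\delta)^{\frac r{r+2}}+\delta^{\frac r{r+1}}+(x/N)^{\frac r{2r+1}}\Big\}.$$

The same distance governs selection from an arbitrary list of densities.

**Theorem 3.** *Let $f_1,\dots,f_M$ be densities, and let $\mathcal F_t$ be the set of densities within $L_1$ distance $t$ of one of them. Put*
$$\Omega(t,s)=\sup\{\|g'-g''\|_1:\ g',g''\in\mathcal F_t,\ D_\lambda(g',g'')\le s\}.$$
*There is a selection rule $\hat f$, not depending on $\varepsilon$, such that for every $\varepsilon$-accurate law, with probability at least $1-M\gamma$,*
$$\|\hat f-g\|_1\le3t+\Omega(t,102\delta)\qquad\text{for all }t>\min_i\|f_i-g\|_1.$$
*Conversely, if $l<\Omega(t,\delta/600)/2$, then no estimate has $L_1$ error at most $l$ with probability at least $1-\gamma$ for all $\varepsilon$-accurate laws with $g\in\mathcal F_t$.*

Since $\Omega(t,s)\le\sqrt{2s}$, the remainder is never of larger order than in the classical combinatorial method. For real outputs we can make it depend on the smoothness of $g$ instead of the geometry of the list. Let
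$$b_g(h)=\sup_{0\le t\le h}\|g-K_t*g\|_1.$$

**Theorem 4.** *Let $\mathcal Y=\mathbb R$, $\gamma\in(0,1)$ and $x=\log(M^2(2J+5)/\gamma)$. Let $\varepsilon^2\in[0,\infty]$ be the smallest value of $\mathbf E|Y-m(X)|^2$ among the models used in Algorithm 1. Then with probability at least $1-\gamma$,*

$$\|\hat f-g\|_1\le3\min_i\|f_i-g\|_1+c\min\Big\{\sqrt\delta,\ \inf_{h>0}\Big(b_g(h)+\frac{\varepsilon\sqrt\delta}h\Big)+\delta+\sqrt{\frac xN}\Big\},\tag{3.1}$$

*where $c$ depends only on $K$.*

For $g\in\mathcal G_{r,C}$ the infimum is at most $c(\varepsilon\sqrt\delta)^{r/(r+1)}$. To state the consequences for density estimation, put

$$\Psi(\varepsilon)=\min\Big\{n^{-\frac r{2r+1}},\ \Big(\frac{\varepsilon^2}n\Big)^{\frac r{2r+3}},\ \varepsilon^{\frac r{r+1}}\Big\},\qquad R(\varepsilon)=\Psi(\varepsilon)+N^{-\frac r{2r+1}}+\frac1n.$$

**Corollary 2.** *(a) Suppose that at most $n$ models and two independent data sets (1.1) are given, and let $\varepsilon^2$ be the smallest mean squared error of the models. There is a density estimate $\hat g$, not depending on $r$, $C$ or $\varepsilon$, such that for all $r,C>0$ and all laws with $g\in\mathcal G_{r,C}$,*
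$$\mathbf E\|\hat g-g\|_1\le c\Big(R(\varepsilon)+\frac{\log n}n\Big).$$

*(b) Let $r$, $C$ and $\gamma\in(0,1)$ be given. From the data (1.1) one can compute an estimate $\tilde g$ and a number $\hat R$ such that for every law with $g\in\mathcal G_{r,C}$, with $\varepsilon^2=\mathbf E|Y-Z|^2\in[0,\infty]$,*
$$\mathbf P\big\{\|\tilde g-g\|_1\le\hat R\le c_\gamma R(\varepsilon)\big\}\ge1-\gamma.$$
*Here $c_\gamma$ depends only on $r$, $C$, $K$ and $\gamma$.*

**Remark 3.** The models in (a) may be the improved surrogates of Kohler and Krzyżak (2021), fitted to a separate part of the sample over a grid of tuning parameters. Their rate is the last entry of $\Psi$. Let $r\le1$, $N=\infty$ and $\varepsilon=n^{-a}$. Then our rate is faster by a power of $n$ for every $0\le a<r+1$. It beats the ordinary kernel estimate for $a>1/(2r+1)$, whereas their rate does so only for $a>(r+1)/(2r+1)$. For $r=a=1$, the kernel rate, their rate and ours are $n^{-1/3}$, $n^{-1/2}$ and $n^{-3/5}$.

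**Theorem 5.** *Let $\mathcal Y=\mathbb R$, $N=\infty$, $r>0$ and $C\ge C_0(r)$.*

*(a) Let $B\in\mathbb N$ and $\varepsilon>0$. There are $2^B$ laws with a common law of $Z$, with $g\in\mathcal G_{r,C}$ and with $\mathbf E|Y-Z|^2\le\varepsilon^2$, which have the following property. Under one of them, any given estimate has, with probability at least $1/7$, an $L_1$ error of at least*
$$c\min\Big\{\sqrt{B/n},\ \big(\varepsilon\sqrt{B/n}\big)^{\frac r{r+1}},\ \varepsilon^{\frac r{r+1}},\ B^{-r}\Big\}.\tag{3.2}$$
*For a suitable $B$ this is at least $c\,\Psi(\varepsilon)$.*

*(b) Let $n^{-1/r}\le\varepsilon\le1$. There are two laws with a common law of $Z$ as follows. Under the first, $Y=Z$ and $g\in\mathcal G_{r,C}$. Under the second, $|Y-Z|\le\varepsilon$ and $g=g_0$. The two densities have $L_1$ distance at least $c/n$, and the laws of the data have total variation distance at most $1/2$.*

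**Remark 4.** In (a) the true density belongs to a known list of $M=2^B$ candidates. So the terms $\sqrt\delta$ and $(\varepsilon\sqrt\delta)^{r/(r+1)}$ in (3.1) have the right order when $\gamma\le1/10$ is fixed, $M\ge\log n$, and the last two entries of (3.2) are inactive.

Part (b), applied with $r=1/3$ and $\varepsilon=n^{-3}$, shows that an additive term of order $1/n$ is unavoidable in (3.1) and in Corollary 2(a). Indeed, since $g_0\in\mathcal G_{1,C_0(1)}$, both bounds would otherwise be $o(1/n)$ under both laws.

For $\gamma\le1/10$ and $C\ge C_0(r)$, all three terms of $R$ are necessary in Corollary 2(b). For $\Psi$ this is part (a), and for $1/n$ it is part (b). For $N^{-r/(2r+1)}$, take $Z=Y$ and use the densities of part (a) with $\varepsilon=1$ and sample size $n+N$.

**Remark 5.** Optimality here refers to the worst case over laws of a given accuracy. A particular law may allow more, for instance when a better surrogate can be learned. We have not optimized the constants, and we make no claim about computing the maximin solutions in Theorems 1 to 3.

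## 4. Proofs

### 4.1. Auxiliary results

By (2.2), $D_\lambda$ is jointly convex. It vanishes on the diagonal. If $\lambda'\le2\lambda$ and $\varphi\in\mathcal L_\lambda$, then $\varphi/2\in\mathcal L_{\lambda'}$. Therefore

$$D_{\lambda'}\ge D_\lambda/2\qquad\text{for }\lambda'\le2\lambda.\tag{4.1}$$

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart (2013), Theorem 2.10). If $|\xi|\le b$ and $\mathbf E\xi^2\le s^2$, then with probability at least $1-2e^{-x}$ the mean of $k$ independent copies of $\xi$ differs from $\mathbf E\xi$ by at most

$$s\sqrt{2x/k}+bx/k.\tag{4.2}$$

#### 4.1.1. Two deviation bounds

Let $v(\lambda)=\mathbf E\,d_\lambda(Y,Z)^2$. This function is continuous and nonincreasing on $[0,\infty)$ and tends to zero. Put $\lambda_*=\min\{\lambda\ge0:v(\lambda)\le\delta\}$. If (A2) holds, or if $\mathbf E\rho(Y,Z)^2\le\varepsilon^2$ with $\varepsilon\ge0$, then $\lambda_*\le\varepsilon/\sqrt\delta$.

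**Lemma 1.** *For every law, with probability at least $1-2e^{-x}$, we have $v(\hat\lambda)\le10\delta$ and $\hat\lambda\le2\lambda_*$.*

**Proof.** Let $V(\lambda)$ be the sum in (2.3). It is also continuous and nonincreasing and tends to zero, so the minimum in (2.3) exists. Its summands lie in $[0,1]$, hence
$$\mathbf Ee^{V}\le e^{(e-1)\mathbf EV}\qquad\text{and}\qquad\mathbf Ee^{-V}\le e^{-(1-1/e)\mathbf EV}.$$

Since $\mathbf EV(\lambda_*)\le x/2$, Markov's inequality gives $\mathbf P\{V(\lambda_*)>2x\}\le e^{-x}$. Outside this event $\hat\lambda\le2\lambda_*$.

If $v(0)\le10\delta$, the other claim is trivial. Otherwise choose $\lambda'$ with $v(\lambda')=10\delta$. Then $\mathbf EV(\lambda')=5x$, so $\mathbf P\{V(\lambda')\le2x\}\le e^{-x}$. Outside this event $\hat\lambda>\lambda'$. $\square$

**Lemma 2.** *Condition on the first half of the real data, suppose that $v(\hat\lambda)\le10\delta$, and fix $u\in\mathcal U_{\hat\lambda}$. Then $g\in\mathcal C_u$ with conditional probability at least $1-4e^{-x}$.*

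**Proof.** The variable $\psi(Y)+\varphi(Y)-\varphi(Z)$ is bounded by $3$, and its $L_2$ norm is at most $(\int\psi^2g)^{1/2}+\sqrt{10\delta}$. With $k=n/2$, the bound (4.2) is at most
$$2\sqrt\delta\Big(\int\psi^2g\Big)^{1/2}+2\sqrt{10}\,\delta+6\delta\le\frac14\int\psi^2g+17\delta.$$

The variable $\varphi(Z)$ is bounded by $1$, and its $L_2$ norm is at most $(\int\varphi^2g)^{1/2}+\sqrt{10\delta}$. With $k=N$ and $x/N=4\theta\delta\le\delta$, the bound (4.2) is at most
$$\sqrt{8\theta\delta}\Big(\int\varphi^2g\Big)^{1/2}+\sqrt{20}\,\delta+\delta\le\theta\int\varphi^2g+8\delta.$$

The expectations of the two variables add up to $\ell_u(g)$. $\square$

#### 4.1.2. A minimax lemma

**Lemma 3.** *Let $\lambda\ge0$ and $a\ge0$. Let $\mathcal K$ be a nonempty convex set of pairs of densities, and let $L:\mathcal K\to\mathbb R$ be affine with $L\le aD_\lambda$. Then there is a single $u\in\mathcal U_\lambda$ with $L\le a\Gamma_u$ on $\mathcal K$. In particular, the supremum defining $W_\lambda$ is attained.*

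**Proof.** Let $w$ be a probability measure equivalent to the dominating measure, and regard $\mathcal U_\lambda$ as a bounded convex subset of $L_2(w)^2$.

This set is closed. A limit in $L_2(w)$ is an almost everywhere limit along a subsequence, so it satisfies the constraints on a set of full measure. For $\lambda>0$ we extend $\varphi$ from that set as a $d_\lambda$-Lipschitz function and truncate at $\pm1$. For $\lambda=0$ we extend it by one of its values. Hence $\mathcal U_\lambda$ is weakly compact.

The map $u\mapsto\Gamma_u(g,f)$ is concave, and it is norm continuous by dominated convergence. It is therefore weakly upper semicontinuous. Also, $a\Gamma_u-L$ is affine in $(g,f)$. Under these conditions the minimax theorem of Fan (1953), which needs no topology on $\mathcal K$, gives
$$\max_u\inf_{\mathcal K}(a\Gamma_u-L)=\inf_{\mathcal K}(aD_\lambda-L)\ge0.$$
For the last claim, take $\mathcal K=\{(g,f)\}$, $a=1$ and $L=D_\lambda(g,f)$. $\square$

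#### 4.1.3. A least favourable pair of systems

**Lemma 4.** *Let $g$ and $f$ be densities, let $\lambda>0$, and put $D=D_\lambda(g,f)$. There are laws $P$ and $Q$ of $(Z,Y)$, with output densities $g$ and $f$ and with $Z$-marginals $P_Z$ and $Q_Z$, such that*
$$H^2(P,Q)\le54D,\qquad H^2(P_Z,Q_Z)\le32\theta D,$$
$$\mathbf E_P\,\rho(Y,Z)^2\le2\lambda^2D,\qquad\mathbf E_Q\,d_\lambda(Y,Z)^2\le4D.$$

**Proof.** Write $W^0$ for $W_\lambda$ with $\theta=0$.

*In the first step* we construct laws with output densities $g$ and $f$ such that, with $W^0=W^0(g,f)$,

$$P_Z=Q_Z,\qquad H^2(P,Q)\le\Delta(g,f)+W^0,\qquad\mathbf E_P\rho^2\le\lambda^2W^0,\qquad\mathbf E_Qd_\lambda^2\le2W^0.\tag{4.3}$$

This proves the lemma for $\theta=0$.

Let $a=(g-f)_+$ and $b=(f-g)_+$. By the Kantorovich–Rubinstein theorem (Villani (2009), Chapter 5) there is a measure $\pi(dz,dy)$ with marginal densities $a$ and $b$ and with $\int d_\lambda\,d\pi=W^0$. It is concentrated on $\{a>0\}\times\{b>0\}$, which does not meet the diagonal. On this set define
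$$t(z,y)=\min\Big\{\frac{g(y)}{b(y)},\frac\lambda{\rho(z,y)}\Big\}\cdot\mathbf 1_{\{\rho(z,y)\le\lambda\}}.$$

The second marginal of $t\pi$ has a density $g_1\le g\mathbf 1_{\{b>0\}}$. Let $\operatorname{diag}(p)$ be the image under $y\mapsto(y,y)$ of the measure with density $p$, and set
$$P=t\pi+\operatorname{diag}(g-g_1),\qquad Q=(t+1)\pi+\operatorname{diag}(g-g_1-a).$$
Thus the errors of the model under $P$ run along the transport routes from $g$ to $f$, where they mask the additional flow under $Q$.

On $\{a>0\}$ we have $g_1=0$ and $g-a=f$, so both measures are nonnegative. Their second marginals are $g$ and $g+b-a=f$. Their first marginals agree, because $Q-P=\pi-\operatorname{diag}(a)$.

Considering the three possible values of $t$, and using $2g+b=g+f$ on $\{b>0\}$, we find
$$\big(\sqrt{t+1}-\sqrt t\big)^2\le\frac1{2t+1}\le\frac{b(y)}{g(y)+f(y)}+d_\lambda(z,y).$$
Consequently
$$H^2(P,Q)\le\int\frac{b^2}{g+f}+W^0+\int_{\{a>0\}}(\sqrt g-\sqrt f)^2\le\Delta(g,f)+W^0.$$
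Finally, $t\rho^2\le\lambda^2d_\lambda$ and $(t+1)d_\lambda^2\le2d_\lambda$. This proves (4.3).

*In the second step* we let $0<\theta\le1/4$. Let $\varphi$ attain $W=W_\lambda(g,f)$.

Adding a constant to a function changes only the quadratic term in the definition of $W$. That term is smallest when the function is centred with respect to $g+f$. A centred function which is $1$-Lipschitz for $d_\lambda$ is bounded by one. Hence $\int\varphi(g+f)=0$, and $\varphi$ is a maximizer among all $1$-Lipschitz functions.

It follows that $(1-2\theta\varphi)g$ and $(1+2\theta\varphi)f$ have the same integral $\kappa\ge1/2$. Divide them by $\kappa$ to obtain densities $g'$ and $f'$. Differentiating the objective at $\varphi$ gives $\int(\varphi'-\varphi)(g'-f')\le0$ for every $1$-Lipschitz $\varphi'$. Therefore
$$0\le\kappa W^0(g',f')=\kappa\int\varphi\,(g'-f')=W-\theta\int\varphi^2(g+f).\tag{4.4}$$

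Since $g'/g-1=-2\theta(\varphi-\int\varphi g)/\kappa$, we have
$$H^2(g,g')\le\int(g'/g-1)^2g\le16\theta^2\int\varphi^2g,$$
and likewise for $f$. Together with (4.4) this yields
$$H(g,g')+H(f,f')\le\sqrt{32\theta W}\le\sqrt{8W}.\tag{4.5}$$
Hence $H(g',f')\le\sqrt{\Delta(g,f)}+\sqrt{8W}\le3\sqrt D$, and so $\Delta(g',f')+W^0(g',f')\le20D$.

Let $P'$ and $Q'$ be the laws of the first step for $g'$ and $f'$. Define
$$dP=\frac\kappa{1-2\theta\varphi(y)}\,dP',\qquad dQ=\frac\kappa{1+2\theta\varphi(y)}\,dQ'.$$
These laws have output densities $g$ and $f$, and they satisfy $H(P,P')=H(g,g')$ and $H(Q,Q')=H(f,f')$. By (4.3) and (4.5),
$$H^2(P,Q)\le(\sqrt{20}+\sqrt8)^2D\le54D.$$
Passing to marginals does not increase $H$, and $P'_Z=Q'_Z$. So (4.5) gives $H^2(P_Z,Q_Z)\le32\theta D$. Both weights are at most $2\kappa$, so the two moment bounds follow from (4.3) and (4.4). $\square$

#### 4.1.4. Bounds for three kernel estimates

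For $\mathcal Y=\mathbb R$ and $y\in[0,1]$ let
$$g_h^{(1)}(y)=\mu_n(K_h(y-\cdot)),\qquad g_h^{(2)}(y)=\hat\mu(K_h(y-\cdot)),\qquad g_h^{(3)}(y)=\frac1N\sum_{i=1}^NK_h(y-Z_{n+i}).$$
All three are set to zero outside $[0,1]$. The second is a two-level estimate of the kind studied by Giles, Nagapetyan and Ritter (2015).

**Lemma 5.** *Let $g\in\mathcal G_{r,C}$. Then $b_g(h)\le ch^r$. Suppose further that for some $\lambda\in[0,\infty]$,*
$$\mathbf E\big\{|Y-Z|^2\mathbf 1_{\{|Y-Z|\le\lambda\}}\big\}\le\sigma^2\qquad\text{and}\qquad\mathbf P\{|Y-Z|>\lambda\}\le\eta.$$
*Then there are $i\in\{1,2,3\}$ and $h\in\{1,2^{-1},\dots,2^{-n}\}$, determined by $r$, $\sigma$, $n$ and $N$, with $\mathbf E\|g_h^{(i)}-g\|_1\le c(R(\sigma)+\eta)$.*

**Proof.** With $r=k+\beta$ we have $\|g^{(k)}(\cdot-t)-g^{(k)}\|_1\le2C|t|^\beta$. Taylor's formula and the vanishing moments of $K$ give the first claim.

The mean of $l$ independent copies of a random function $F$ has an expected $L_1[0,1]$ distance from $\mathbf EF$ of at most $\min\{(\mathbf E\|F\|_2^2/l)^{1/2},\,2\mathbf E\|F\|_1\}$. We have $\|K_h\|_2\le ch^{-1/2}$. The function $F=K_h(\cdot-Y)-K_h(\cdot-Z)$ satisfies
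$$\|F\|_2\le c|Y-Z|h^{-3/2},\qquad\|F\|_1\le c\min\{1,|Y-Z|/h\}.$$

Split $F$ according to whether $|Y-Z|\le\lambda$. For $i=2$ this bounds the stochastic error, and for $i=3$ it bounds the additional bias $\|\mathbf EF\|_1$. We obtain
$$\mathbf E\|g_h^{(i)}-g\|_1\le c\big(h^r+a_i(h)+(Nh)^{-1/2}+\eta\big),$$
where $a_1(h)=(nh)^{-1/2}$, $a_2(h)=\sigma(nh^3)^{-1/2}$ and $a_3(h)=\sigma/h$.

Let $i$ be the position of the smallest entry of $\Psi(\sigma)$, and take $h$ of order $R(\sigma)^{1/r}$. Such an $h$ exists in the grid because $1/n\le R(\sigma)\le3$. $\square$

### 4.2. Proof of Theorem 1

(a) For each of the countably many values of $\hat\lambda$, apply Lemma 3 with $\mathcal K=\mathcal A\times\mathcal B$, $a=1$ and the constant $L=D_{\hat\lambda}(\mathcal A,\mathcal B)$. With the resulting $u$, reject each hypothesis which does not meet $\mathcal C_u$. This rule is measurable: by convexity, the values of $\mu_n(\psi)+\hat\mu(\varphi)$ for which a hypothesis is retained form an interval.

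By Lemmas 1 and 2, with probability at least $1-6e^{-x}=1-\gamma$ we have $g\in\mathcal C_u$ and $\hat\lambda\le2\lambda_*$. On this event no true hypothesis is rejected. Under the additional assumptions, (4.1) gives $\Gamma_u>50\delta$ on $\mathcal A\times\mathcal B$. By (2.4), $\mathcal C_u$ then cannot meet both sets.

(b) Take any $g\in\mathcal A$ and $f\in\mathcal B$ with $D=D_\lambda(g,f)\le\delta/600$, and apply Lemma 4. Then $\mathbf E_P\rho^2\le\lambda^2\delta=\varepsilon^2$ and $\mathbf E_Qd_\lambda^2\le\delta$, so both laws are $\varepsilon$-accurate.

The Hellinger affinity of the laws of the data is
$$A=\Big(1-\tfrac12H^2(P,Q)\Big)^n\Big(1-\tfrac12H^2(P_Z,Q_Z)\Big)^N.$$
For $N=\infty$ we have $P_Z=Q_Z$, and the second factor is absent. Since $1-t\ge e^{-2t}$ on $[0,1/2]$ and $32\theta N=8n$ for finite $N$, we get $A\ge e^{-62nD}$.

The error probabilities of any test add up to at least $A^2/2$ (Tsybakov (2009), Section 2.4), and
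$$A^2/2\ge\tfrac12e^{-124x/600}>2\gamma.$$
The last inequality holds because $\log(1/(4\gamma))\ge0.22\,x$ for $\gamma\le1/10$. $\square$

### 4.3. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** By convexity, $D_{\lambda'}(f+s(g-f),f)\le sD_{\lambda'}(g,f)$ for $s\in[0,1]$. Hence, for all $\lambda'\ge0$ and $g,f\in\mathcal G$,
$$T(g)-T(f)\le\omega(\lambda')\max\{1,D_{\lambda'}(g,f)/\delta\}.\tag{4.6}$$

(a) If $\omega(\hat\lambda)=\infty$, let $I=\mathbb R$. Otherwise, by (4.6), we may apply Lemma 3 on $\mathcal G\times\mathcal G$ with
$$L(g,f)=T(g)-T(f)-\omega(\hat\lambda),\qquad a=\omega(\hat\lambda)/\delta.$$
Let $I$ be the closure of $T(\mathcal G\cap\mathcal C_u)$. This is an interval, and its endpoints are convex or concave, hence measurable, functions of $\mu_n(\psi)+\hat\mu(\varphi)$. By (2.4), $|I|\le51\,\omega(\hat\lambda)$.

By Lemmas 1 and 2, with probability at least $1-\gamma$ we have $T(g)\in I$ and $\hat\lambda\le2\lambda_*$. For an $\varepsilon$-accurate law, (4.1) and (4.6) then give $\omega(\hat\lambda)\le2\omega(\lambda)$.

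(b) Choose a pair with $D_\lambda\le\delta$ whose values of $T$ differ by more than $600\,l$. Shrinking it with $s=1/600$ gives $g,f\in\mathcal G$ with $D_\lambda(g,f)\le\delta/600$ and $T(g)-T(f)>l$.

Let $P$ and $Q$ be the corresponding laws of Section 4.2, and let $E=\{T(g)\in I,\ |I|\le l\}$. On $E$ we have $T(f)\notin I$, so $E$ has probability at most $\gamma$ under $Q$. Hence its complement has probability more than $\gamma$ under $P$. $\square$

**Proof of Corollary 1.** Let $g,f\in\mathcal G_{r,C}$ with $D_\lambda(g,f)\le\delta$, and put $k_h=K((\cdot-1/2)/h)$. The members of $\mathcal G_{r,C}$ are uniformly bounded and satisfy $|g(1/2)-h^{-1}\int k_hg|\le ch^r$. If $sk_h$ with $s>0$ is admissible as $\psi$ or as $\varphi$, then (2.2) gives
$$g(1/2)-f(1/2)\le c\Big(h^r+\frac\delta{sh}+\theta's\Big),$$
where $\theta'=1$ in the first case and $\theta'=\theta$ in the second.

In the first case take $h=\delta^{1/(2r+1)}$ and let $s$ be a small multiple of $\sqrt{\delta/h}$. This gives the bound $c\,\delta^{r/(2r+1)}$. In the second case let $s$ be a small multiple of $\min\{1,h/\lambda,\sqrt{\delta/(\theta h)}\}$. This gives the bound
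$$c\Big(h^r+\frac\delta h+\frac{\varepsilon\sqrt\delta}{h^2}+\sqrt{\frac{\theta\delta}h}\Big).$$
It is at most $ch_1^r$ for
$$h=h_1=\max\big\{(\varepsilon\sqrt\delta)^{1/(r+2)},\ \delta^{1/(r+1)},\ (\theta\delta)^{1/(2r+1)}\big\}.$$

For the converse put $h=\min\{\delta^{1/(2r+1)},h_1\}/4$. Let $\zeta$ be smooth and supported in $(-1,1)$, with $\int\zeta=0$ and $\zeta(0)=1$. For a small constant $a$, the density $g=g_0+ah^r\zeta((\cdot-1/2)/h)$ belongs to $\mathcal G_{r,C}$. It satisfies
$$\Delta(g,g_0)\le cah^{2r+1},\qquad W_\lambda(g,g_0)\le ca\min\{h^{r+1},\ h^{r+2}/\lambda,\ h^{2r+1}/\theta\}.$$
Hence $D_\lambda(g,g_0)\le\delta$ for small $a$, and $\omega(\lambda)\ge ah^r$. Since $\theta\delta=x/(4N)$, the assertion follows. $\square$

### 4.4. Proof of Theorem 3

Let $t_{ik}$ be the infimum of all $t$ for which there are densities $g'$ and $g''$ with
$$\|g'-f_i\|_1\le t,\qquad\|g''-f_k\|_1\le t,\qquad D_{\hat\lambda}(g',g'')\le51\delta.$$
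For each unordered pair with $t_{ik}>0$, apply the test of Section 4.2 to the open $L_1$ balls of densities with radius $t_{ik}$ around $f_i$ and $f_k$. These balls have $D_{\hat\lambda}$ distance at least $51\delta$, so by (2.4) at least one of them is rejected.

Let $\tau_i$ be the largest radius of a rejected ball around $f_i$, or zero if there is none. Then $t_{ik}\le\max\{\tau_i,\tau_k\}$ for all $i$ and $k$. Select $\hat f=f_{\hat\imath}$, where $\hat\imath$ minimizes $\tau_i$.

Let $f_{i^*}$ be a candidate closest to $g$, at distance $t^*$. By Lemmas 1 and 2, with probability at least $1-M\gamma$ we have $\hat\lambda\le2\lambda$, and no ball around $f_{i^*}$ which contains $g$ is rejected. Then $\tau_{\hat\imath}\le\tau_{i^*}\le t^*$, and so $t_{i^*\hat\imath}\le t^*$.

For $t>t^*$ we thus find densities $g'$ and $g''$ within distance $t$ of $f_{i^*}$ and $\hat f$ respectively, which by (4.1) satisfy $D_\lambda(g',g'')\le102\delta$. The triangle inequality gives
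$$\|\hat f-g\|_1\le3t+\|g'-g''\|_1\le3t+\Omega(t,102\delta).$$

For the converse choose $g',g''\in\mathcal F_t$ with $D_\lambda(g',g'')\le\delta/600$ and $\|g'-g''\|_1>2l$. An estimate with the stated property would give a test between the corresponding laws of Section 4.2 with both error probabilities at most $\gamma$. This is impossible. $\square$

### 4.5. Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4.** Apply Lemma 1 to each model. With probability at least $1-2Me^{-x}$ the chosen model satisfies $v(\hat\lambda)\le10\delta$ and $\hat\lambda\le2\varepsilon/\sqrt\delta$. We condition on a first half of the real data for which this holds.

For $|s|\le1$, the function $\varphi=K_{h_j}*s$ satisfies
$$|\varphi|\le\|K\|_1,\qquad|\varphi(y)-\varphi(z)|\le c_K2^jd_{\hat\lambda}(y,z),\qquad\Big|\int(\varphi-s)g\Big|\le b_g(h_j).$$
By (4.2), the two averages in $\hat\mu(\varphi)$ deviate from their expectations by at most $9c_K2^j\delta$ and $c_K(\sqrt{x/N}+\delta)$, except with probability $4e^{-x}$. By Hoeffding's inequality, $|\mu_n(s)-\int sg|\le2\sqrt\delta$ except with probability $2e^{-x}$. All exceptional events together have probability at most $M^2(2J+5)e^{-x}=\gamma$. Outside them, for every sign function $s$ of the algorithm,
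$$\Big|S_j-\int sg\Big|\le b_g(h_j)+e_j\qquad(j=0,\dots,J).$$

Let $j^*$ be the smallest $j\ge0$ with $b_g(h_j)\le e_j$. We have $j^*\le J$, because $e_J\ge1+\|K\|_1$. For $j^*\le l\le J$ the error of $S_l$ is at most $2e_l$. Hence $\hat\jmath\le j^*$ and $|S_{\hat\jmath}-\int sg|\le6e_{j^*}$.

For every $j\ge0$ we have $e_{j^*}\le2\max\{b_g(h_j),e_j\}$. This is clear for $j\ge j^*$. For $j<j^*$ it follows from
$$b_g(h_j)\ge b_g(h_{j^*-1})>e_{j^*-1}\ge e_{j^*}/2.$$
Given $h>0$, take the smallest $j\ge0$ with $h_j\le h$. Then $2^j\le1+2\hat\lambda/h$, and so
$$e_{j^*}\le c\Big(b_g(h)+\frac{\varepsilon\sqrt\delta}h+\delta+\sqrt{\frac xN}\Big).$$

The interval in step 3 contains $\int sg$. Therefore
$$\eta:=\max_s\Big|S(s)-\int sg\Big|\le\min\{4\sqrt\delta,\ 6e_{j^*}\}.$$
For each $i$ with $f_i\ne\hat f$, one of the sign functions satisfies $\|\hat f-f_i\|_1=|\int s(\hat f-f_i)|$. By step 4,
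$$\|\hat f-f_i\|_1\le2\max_s\Big|\int sf_i-S(s)\Big|\le2\|f_i-g\|_1+2\eta.$$
The triangle inequality now gives (3.1). $\square$

**Proof of Corollary 2.** (a) From the first data set compute $g_h^{(i)}$ for all models, all $i\in\{1,2,3\}$ and all $h\in\{1,\dots,2^{-n}\}$. By Lemma 5 with $\lambda=\infty$, one of these $M\le3n(n+1)$ candidates has risk at most $cR(\varepsilon)$.

Apply Algorithm 1 to the second data set with $\gamma=1/n$, so that $x\le c\log n$. Let $\hat g$ be the normalized positive part of its output, or $g_0$ if the positive part vanishes. This at most doubles the error and bounds it by $2$. The exceptional event of Theorem 4 therefore contributes at most $2/n$.

It remains to bound the remainder in (3.1). We have $\sqrt\delta\le cn^{-r/(2r+1)}$, which settles the case in which the first entry of $\Psi$ is the smallest. Otherwise $\varepsilon\le1$, so $\varepsilon^2/n\le1/n$ and
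$$\Big(\frac{\varepsilon^2\log n}n\Big)^{\frac r{2r+2}}\le c\min\Big\{\Big(\frac{\varepsilon^2}n\Big)^{\frac r{2r+3}},\ \varepsilon^{\frac r{r+1}}\Big\}.$$
Finally, $\sqrt{x/N}\le cN^{-r/(2r+1)}$ and $\delta\le c(\log n)/n$.

(b) Take $x=\log(6/\gamma)$ and $\hat\sigma=\hat\lambda\sqrt{10\delta}$. The event of Lemma 1 has probability at least $1-\gamma/3$. On it, $\hat\sigma\le7\varepsilon$, and the assumptions of Lemma 5 hold with $\lambda=\hat\lambda$, $\sigma=\hat\sigma$ and $\eta=10\delta$.

Let $\tilde g$ be the estimate which Lemma 5 assigns to $\hat\sigma$. With the constant $c$ of that lemma, put
$$\hat R=2c\,(R(\hat\sigma)+10\delta)/\gamma.$$
Given the first half of the real data, on this event Markov's inequality shows that $\|\tilde g-g\|_1>\hat R$ has probability at most $\gamma/2$. Since $R(7\varepsilon)\le7R(\varepsilon)$ and $\delta\le xR(\varepsilon)$, we also have $\hat R\le c_\gamma R(\varepsilon)$. $\square$

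### 4.6. Proof of Theorem 5

Fix a smooth function $\chi\not\equiv0$ supported in $(0,1)$. Below, $a>0$ is a sufficiently small constant.

(a) Write the minimum in (3.2) as $h_0^r$, so that $h_0\le1/B$. Divide $[1/4,3/4]$ into $B\lceil1/(Bh_0)\rceil$ intervals $[y_i,y_i+h]$. Then $h_0/4\le h\le h_0/2$. Group the intervals into $B$ blocks of equal size, and let $b(i)$ be the block of the $i$-th interval. For $\tau\in\{-1,1\}^B$ put
$$F_\tau(y)=y+ah^{r+1}\sum_i\tau_{b(i)}\,\chi\Big(\frac{y-y_i}h\Big).$$
Then $1/2\le F_\tau'\le3/2$, and $F_\tau$ maps each interval onto itself.

Let $U$ have density $g_0$, let $\xi$ be an independent standard normal variable, and set
$$Y=F_\tau^{-1}(U),\qquad Z=U+\frac\varepsilon2\,\xi.$$
The law of $Z$ does not depend on $\tau$. Since $h^{r+1}\le\varepsilon$, we have $\mathbf E|Y-Z|^2\le\varepsilon^2$. The density of $Y$ is
$$g_\tau=g_0+ah^r\sum_i\tau_{b(i)}\,\chi'\Big(\frac{\cdot-y_i}h\Big)\in\mathcal G_{r,C}.$$

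Given $Y=y$, the variable $Z$ is normal with mean $F_\tau(y)$ and variance $\varepsilon^2/4$. If $\tau$ and $\tau'$ differ in one coordinate, the Kullback–Leibler divergence of the two laws of $(Z,Y)$ is therefore at most
$$\int\frac{(g_\tau-g_{\tau'})^2}{g_{\tau'}}+\frac2{\varepsilon^2}\int(F_\tau-F_{\tau'})^2g_\tau\le\frac{ca^2}B\Big(h^{2r}+\frac{h^{2r+2}}{\varepsilon^2}\Big)\le\frac{ca^2}n.$$
By Pinsker's inequality, the laws of the data then have total variation distance at most $1/2$.

Given an estimate, choose on each block the sign for which $g_\tau$ is closer to it in $L_1$. Every wrong sign contributes at least $ch^r/B$ to the error. Under the uniform prior on $\tau$, each sign is wrong with probability at least $1/4$ (Assouad's argument). So for some $\tau$ the expected number of wrong signs is at least $B/4$. This number is at most $B$, hence it is at least $B/8$ with probability at least $1/7$. This proves (3.2).

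For $B=\lceil\Psi(\varepsilon)^{-1/r}\rceil$, the first three entries in (3.2) are at least $\Psi(\varepsilon)$, and the last is at least $2^{-r}\Psi(\varepsilon)$.

(b) Divide $[1/4,3/4]$ into $\lceil1/\varepsilon\rceil$ intervals $[y_i,y_i+h]$, so that $\varepsilon/4\le h\le\varepsilon/2$. Put
$$f=g_0+\frac an\sum_i\chi'\Big(\frac{\cdot-y_i}h\Big).$$
Since $1/n\le(4h)^r$, we have $f\in\mathcal G_{r,C}$. Also, $\|f-g_0\|_1=a\|\chi'\|_1/(2n)$.

Under the first law let $Y=Z$ have density $f$. The densities $f$ and $g_0$ agree outside the intervals and give each interval the same mass. So there is a maximal coupling of $Z\sim f$ and $Y\sim g_0$ which moves mass only within intervals. Take this coupling as the second law. Under it, $|Y-Z|\le\varepsilon$ and $\mathbf P\{Y\ne Z\}\le1/(2n)$. The two data sets can therefore be coupled so that they coincide with probability at least $1/2$. $\square$
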